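# Minimum energy for linear systems with long horizon: a gap at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two costs of steering an exponentially stable linear system from rest to a state $x$. One is the limit, as $t\to+\infty$, of the minimum energy $V(t,x)$ in time $t$. The other is the minimum energy $V_\infty(x)$ over the infinite past. Acquistapace and Gozzi proved that they agree for null controllable systems. We show that otherwise they can differ at states where both are finite.

For stable scalar equations $y_t+p(D)y=1_{\mathcal O}u$ on $\mathbb R^d$, with $p$ a nonconstant polynomial and $\mathcal O$ nonempty, bounded, open and convex, such a gap occurs if and only if $\{\zeta\in\mathbb C^d:\operatorname{Re}p(\zeta)>0\}$ is disconnected (Theorem 4.1). For $p(D)=1-\Delta+\gamma\Delta^2$ this happens exactly when $0<\gamma\le1/4$, and then every nonzero $x\in C_c^\infty(\mathcal O)$ has a gap (Theorem 5.1). For the heat equation in a square, with a suitable nonlocal control operator, the minimum energy can be any finite, positive, nonincreasing, right-continuous function of $t\in[T,+\infty]$, where $T>0$ is given (Theorem 4.4).

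## 1 Introduction

Our subject is the behaviour, for long horizons, of the least energy needed to move a linear system from equilibrium to a prescribed state. In large deviation theory and in non-equilibrium statistical mechanics this energy is called the quasipotential (see [4] and [9, Chapter 12]).

It has two customary definitions. The first takes the infimum over all paths of finite duration. The second minimizes over paths that leave the equilibrium at time $-\infty$. Passing from one to the other is a standard step, justified for instance in [6, 7] for certain nonlinear equations under nondegeneracy conditions on the noise. We want to find out how far this step is valid for linear systems.

### 1.1 The problem and the main results

Consider the equation
$$y'=Ay+Bu$$
in a Hilbert space $X$, where $A$ generates an exponentially stable semigroup and $B$ is bounded. Let $V(t,x)$ be the minimum of $\frac12\int\|u\|^2$ over the controls steering $0$ to $x$ in time $t$. Let $V_\infty(x)$ be the same minimum on the time interval $(-\infty,0]$, and set
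$$W(x)=\inf_{t>0}V(t,x)=\lim_{t\to+\infty}V(t,x).$$
The identity in question is
$$W(x)=V_\infty(x).\tag{1.1}$$

Acquistapace and Gozzi [1, Proposition 4.8] show that $V(\cdot,x)$ is nonincreasing. For systems that are null controllable at a time $T_0$, they also obtain (1.1) and continuity on $[T_0,+\infty)$ for reachable $x$. This builds on the fact that the reachable sets then stop growing [8]. Identity (1.1) connects the differential Riccati equation of [1] with the algebraic one of [2]. It is announced in [1, Remark 2.8] with no controllability assumption.

There is one obvious way for (1.1) to fail: a state may be reachable only in infinite time. We leave that aside, and say that there is a *gap at $x$* only if
$$V_\infty(x)<W(x)<+\infty.$$
We know of no earlier example of this. Our results are the following.

- **An exact criterion.** Take a stable scalar equation $y_t+p(D)y=1_{\mathcal O}u$ on $\mathbb R^d$ with constant coefficients, where $\mathcal O$ is bounded and open. Such a system is never null controllable. If $\{\operatorname{Re}p>0\}\subset\mathbb C^d$ is disconnected, there is a gap. For convex $\mathcal O$ the converse holds (Theorem 4.1), and $V(t,x)$ tends to $W(x)$ exponentially fast whenever $W(x)$ is finite (Theorem 4.2).

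- **A gap at every smooth localized state.** Add a term $\gamma\Delta^2$ to the linear Landau–Ginzburg equation on $\mathbb R^d$, with $\mathcal O$ convex. There is no gap for $\gamma=0$ or $\gamma>1/4$. For $0<\gamma\le1/4$ there is a gap at every nonzero $x\in C_c^\infty(\mathcal O)$, although these states are reachable in arbitrarily short time (Theorem 5.1).

- **Arbitrary value functions.** Let $A$ be the Dirichlet Laplacian on a cube of dimension at least two, and fix $T>0$. As $B$ and $x$ vary, monotonicity and right-continuity are the only constraints on a finite positive value function on $[T,+\infty]$. This remains true if we require $BB^*\ge e^{-2\varphi(-A)}$, for any prescribed $\varphi$ with $\varphi(\lambda)/\lambda\to+\infty$ (Theorem 4.4). A linear $\varphi$ would imply null controllability. On this scale, therefore, the assumption of [1, Proposition 4.8] cannot be weakened.

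We study the controls that steer $0$ back to $0$, and ask whether those of finite duration are dense among them. For constant coefficients we use Malgrange's division method [11, Section 7.3]. In the case of the heat equation, the confinement of trajectories in Proposition 3.3 is close in spirit to the lack of null controllability on unbounded domains [13] and to backward uniqueness in exterior domains [10]. Theorem 4.4 uses a classical uniqueness theorem of Levinson's type [12].

### 1.2 Plan of the paper

Section 2 contains the assumptions and reduces the problem to a density question. Section 3 describes the relevant spaces of controls for equations with constant coefficients. The general theorems are proved in Section 4, and Section 5 treats examples. The Appendix collects three facts from complex analysis.

## 2 Minimum energy problems

### 2.1 Assumptions

The first assumption is in force throughout. The other two are invoked when needed.

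**Assumption 2.1.** $X$ and $U$ are separable Hilbert spaces, $B:U\to X$ is bounded, and $A$ generates a $C_0$-semigroup with $\|e^{tA}\|\le Ce^{-\omega t}$ for some $\omega>0$.

**Assumption 2.2.** $p$ is a nonconstant polynomial on $\mathbb C^d$ with $\operatorname{Re}p\ge\omega>0$ on $\mathbb R^d$. The set $\mathcal O\subset\mathbb R^d$ is nonempty, bounded and open. We take $X=L^2(\mathbb R^d)$, $A=-p(D)$ with $D=-i\nabla$, and $U=L^2(\mathcal O)$. The operator $B$ is extension by zero.

**Assumption 2.3.** $A$ is selfadjoint, and there are orthonormal vectors $e_n$ with $Ae_n=-\lambda_ne_n$, where
$$\lambda_{n+1}-\lambda_n\ge\delta>0,\qquad \sum_n\frac1{\lambda_n}=+\infty.\tag{2.1}$$

**Remark 2.4.** (i) Null controllability at time $T_0$ is equivalent to the inequality $\|e^{T_0A^*}\phi\|^2\le C\int_0^{T_0}\|B^*e^{rA^*}\phi\|^2dr$. Under Assumption 2.2 it fails for every $T_0$, as one sees by translating $\phi$ to infinity.

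(ii) Assumption 2.3 holds for the Dirichlet Laplacian on $(0,\pi)^d$, $d\ge2$. Indeed, each prime $q\equiv1\pmod4$ is a sum of two positive squares, so $q+d-2$ is an eigenvalue of $-A$. The reciprocals of these primes have infinite sum.

(iii) The energies of a complexified system are the sums of those of the real and imaginary parts. Hence a real system has a gap if and only if its complexification does. We use complex spaces under Assumption 2.2 and real spaces under Assumption 2.3.

### 2.2 General formulation

We measure time backwards from the moment of arrival. Let $\mathcal U=L^2(0,+\infty;U)$, and let $\mathcal U_t$ be the subspace of controls vanishing on $(t,+\infty)$. Set
$$\mathcal Lu=\int_0^\infty e^{rA}Bu(r)\,dr,\qquad \mathcal R_t=\mathcal L(\mathcal U_t).$$
Then $2V(t,x)$ is the infimum of $\|u\|^2$ over $u\in\mathcal U_t$ with $\mathcal Lu=x$, and $2V_\infty(x)$ is the same infimum over $\mathcal U$. We also write $V(+\infty,x)=V_\infty(x)$. The right shift $S_s$ on $\mathcal U$ satisfies $\mathcal LS_s=e^{sA}\mathcal L$.

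We denote by $\tilde u(\lambda)=\int_0^\infty e^{-\lambda r}u(r)\,dr$ the Laplace transform, defined on $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$. By the Paley–Wiener theorem it is a constant multiple of an isometry of $\mathcal U$ onto the Hardy space $H^2(\mathbb C_+;U)$.

**Definition 2.5.** A *loop* is an element of $N=\ker\mathcal L$. We set $N_t=N\cap\mathcal U_t$, and let $N_f$ be the closure of $\bigcup_{t<\infty}N_t$.

Both $N$ and $N_f$ are invariant under right shifts.

**Proposition 2.6.**

*(i) If $u\in\mathcal U_T$ and $x=\mathcal Lu$, then for $t\ge T$*
$$2V(t,x)=\operatorname{dist}(u,N_t)^2,\quad 2W(x)=\operatorname{dist}(u,N_f)^2,\quad 2V_\infty(x)=\operatorname{dist}(u,N)^2 .$$
*In particular $V(\cdot,x)$ is nonincreasing and right-continuous on $[T,+\infty]$.*

*(ii) There is a gap at some state if and only if $N_f\ne N$. In that case $W/V_\infty$ is unbounded on $\bigcup_t\mathcal R_t\setminus\{0\}$.*

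*(iii) If $N_f\ne N$ and the operators $e^{tA}$ are injective, then for each $T>0$ the states of $\mathcal R_T$ without a gap form a proper subspace of $\mathcal R_T$.*

*Proof.* (i) The admissible controls form the affine spaces $u+N_t$ and $u+N$. Moreover $N_t$ increases with $t$, and $\bigcap_{s>t}N_s=N_t$. The claims follow from the strong convergence of monotone families of orthogonal projections.

(ii) Let $E=N\ominus N_f$, with orthogonal projection $P_E$. By (i),
$$2W(\mathcal Lu)-2V_\infty(\mathcal Lu)=\|P_Eu\|^2,\qquad u\in\textstyle\bigcup_t\mathcal U_t.\tag{2.2}$$
So there is no gap if $E=\{0\}$. Otherwise take a unit vector $v\in E$ and put $x_t=\mathcal L(1_{(0,t)}v)$. Then $2W(x_t)\to1$ and $V_\infty(x_t)\to0$.

(iii) By (2.2) the states of $\mathcal R_T$ without a gap form a subspace. If it is all of $\mathcal R_T$, then every $v\in E$ vanishes on $(0,T)$, so $v=S_Tw$ for some $w$. Injectivity of $e^{TA}$ gives $w\in N$, and $S_TN_f\subset N_f$ gives $w\perp N_f$. Thus $w\in E$. Iterating, $v$ vanishes on $(0,kT)$ for every $k$, so $E=\{0\}$. ∎

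## 3 The loops of an equation with constant coefficients

In this section Assumption 2.2 holds. For $u\in\mathcal U$ set
$$\hat u(\lambda,\zeta)=\int_0^\infty\!\!\int_{\mathcal O}e^{-\lambda r-iz\cdot\zeta}\,u(r,z)\,dz\,dr .$$
This function is holomorphic on $\mathbb C_+\times\mathbb C^d$, and its value at each point is a continuous functional of $u$. It is entire if $u\in\mathcal U_t$ for a finite $t$. Define
$$\Pi=\{\zeta\in\mathbb C^d:\operatorname{Re}p(\zeta)>0\},\qquad \Phi_u(\zeta)=\hat u(p(\zeta),\zeta)\quad(\zeta\in\Pi),$$
and let $\Pi_0$ be the connected component of $\Pi$ containing $\mathbb R^d$.

**Lemma 3.1.** *We have $u\in N$ if and only if $\Phi_u=0$ on $\Pi_0$. If $u\in N_f$, then $\Phi_u=0$ on all of $\Pi$.*

*Proof.* By Fubini's theorem, the Fourier transform of $\mathcal Lu$ is
$$\mathcal F(\mathcal Lu)(\xi)=\hat u(p(\xi),\xi),\qquad \xi\in\mathbb R^d.\tag{3.1}$$
A holomorphic function on $\Pi_0$ that vanishes on $\mathbb R^d$ is zero, which gives the first claim. If $u\in N_t$, then $\Phi_u$ extends to an entire function vanishing on $\mathbb R^d$, so it vanishes everywhere. The second claim follows by continuity. ∎

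Loops of infinite duration, in contrast, can distinguish $\Pi_0$ from the other components.

**Lemma 3.2.** *If $\Pi\ne\Pi_0$, there is $u\in N$ such that $\Phi_u$ does not vanish identically on $\Pi$.*

*Proof.* Let $m=\deg p$. After a rotation of $\mathbb R^d$, the coefficient of $\zeta_1^m$ in $p$ is nonzero. Write $\zeta=(\zeta_1,\zeta')$. For $(\lambda,\zeta')\in\mathbb C_+\times\mathbb C^{d-1}$, the equation $p(\tau,\zeta')=\lambda$ has $m$ roots $\tau$, counted with multiplicity. They satisfy
$$(\tau,\zeta')\in\Pi,\qquad |\tau|\le C(1+|\lambda|+|\zeta'|).$$
Let $\tau_1,\dots,\tau_k$ be the roots with $(\tau_j,\zeta')\in\Pi_0$, and set
$$a(\lambda,\zeta)=\prod_{j=1}^k\bigl(\zeta_1-\tau_j(\lambda,\zeta')\bigr).$$

Both $\Pi_0$ and $\Pi\setminus\Pi_0$ are open. So, locally in $(\lambda,\zeta')$, the selected roots are those inside a fixed finite union of small circles. Their power sums are then contour integrals that depend holomorphically on $(\lambda,\zeta')$. Hence $k$ is constant and $a$ is holomorphic on $\mathbb C_+\times\mathbb C^d$.

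Since $|a(\lambda,\zeta)|\le C(1+|\lambda|+|\zeta|)^k$, the Cauchy estimates show that $a$ is a polynomial in $\zeta$ of degree at most $k$. Its coefficients are holomorphic on $\mathbb C_+$ and bounded by $C(1+|\lambda|)^k$. For $\zeta\in\Pi$ we have $a(p(\zeta),\zeta)=0$ exactly when $\zeta\in\Pi_0$.

Take a nonzero $\phi\in C_c^\infty(\mathcal O)$. The function $(1+\lambda)^{-k-1}a(\lambda,D)\phi$ lies in $H^2(\mathbb C_+;U)$, so it equals $\tilde u$ for some $u\in\mathcal U$. Then
$$\Phi_u(\zeta)=(1+p(\zeta))^{-k-1}\,a(p(\zeta),\zeta)\,\mathcal F\phi(\zeta).$$
This vanishes on $\Pi_0$. It does not vanish identically on the open set $\Pi\setminus\Pi_0$, because $\mathcal F\phi$ is a nonzero entire function. ∎

For convex $\mathcal O$ we can identify $N_f$ exactly. Let $Z=\{u\in\mathcal U:\Phi_u=0\text{ on }\Pi\}$.

**Proposition 3.3.** *Suppose that $\mathcal O$ is convex.*

*(i) For each $u\in Z$ there is a unique $y=Ju\in\mathcal U$ such that*
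$$(\lambda-p(\zeta))\,\hat y(\lambda,\zeta)=\hat u(\lambda,\zeta)\quad\text{on }\mathbb C_+\times\mathbb C^d.\tag{3.2}$$
*Moreover $\|Ju\|\le C_0\|u\|$, where $C_0$ depends only on $p$ and $\mathcal O$.*

*(ii) If $u\in Z$ and $\eta$ is a bounded Lipschitz function on $[0,+\infty)$, then $u^\eta:=\eta u+\eta'Ju$ belongs to $Z$, and $Ju^\eta=\eta Ju$.*

*(iii) $N_f=Z$.*

Up to sign, $Ju$ is the state trajectory produced by $u$. Thus (i) says that this trajectory stays supported in $\overline{\mathcal O}$.

*Proof.* (i) The functions $\lambda-p(\zeta),\zeta_1,\dots,\zeta_d$ are holomorphic coordinates, and $\hat u$ vanishes where the first of them does. So $F=\hat u/(\lambda-p)$ is holomorphic on $\mathbb C_+\times\mathbb C^d$.

Apply Lemma A.1 to the polynomial $\lambda-p$, whose principal part does not depend on $\lambda$. It shows that $F(\lambda,\cdot)$ is the Fourier transform of a function $Y(\lambda)$ supported in $\overline{\mathcal O}$, with
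$$\|Y(\lambda)\|_{L^2}\le C_0\|\tilde u(\lambda)\|_{L^2}.$$
Since $\partial\mathcal O$ has measure zero, $Y(\lambda)\in U$.

The map $Y$ is locally bounded. It is holomorphic when tested against the exponentials, which span a dense subspace of $U$, and so it is holomorphic. Thus $Y\in H^2(\mathbb C_+;U)$, and $Y=\tilde y$ with $\|y\|\le C_0\|u\|$. Uniqueness is clear from (3.2).

(ii) Fix $\zeta$, and let $u_\zeta,y_\zeta\in L^2(0,+\infty)$ be the spatial Fourier transforms of $u,y$ at $\zeta$. Equation (3.2) means that
$$y_\zeta\in H^1(0,+\infty),\qquad y_\zeta(0)=0,\qquad y_\zeta'-p(\zeta)y_\zeta=u_\zeta .$$
By the product rule the pair $(u^\eta,\eta y)$ has the same properties, so it also satisfies (3.2). Taking $\lambda=p(\zeta)$ gives $u^\eta\in Z$.

(iii) Lemma 3.1 gives $N_f\subset Z\subset N$. For $t\ge1$ let $\eta_t(r)=\min\{1,(t-r)^+\}$. If $u\in Z$, then $u^{\eta_t}\in N_t$ by (ii), and
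$$\|u-u^{\eta_t}\|^2\le2\int_{t-1}^\infty\bigl(\|u(r)\|^2+\|(Ju)(r)\|^2\bigr)\,dr.\tag{3.3}$$
The right side tends to zero, so $u\in N_f$. ∎

## 4 The gap

### 4.1 A necessary and sufficient condition

**Theorem 4.1.** *Under Assumption 2.2, consider the following statements.*

*(a) There is a gap at some state.*

*(b) The set $\{\zeta\in\mathbb C^d:\operatorname{Re}p(\zeta)>0\}$ is disconnected.*

*(c) We can write $p=h\circ q$, where $q$ is a polynomial on $\mathbb C^d$ and $h$ is a polynomial in one variable that has a critical value with real part $\le0$.*

*Then (b) and (c) are equivalent, and they imply (a). If $\mathcal O$ is convex, all three are equivalent. When (a) holds, every $\mathcal R_T$ with $T>0$ contains states with a gap, and $W/V_\infty$ is unbounded on $\bigcup_t\mathcal R_t\setminus\{0\}$.*

*Proof.* The equivalence of (b) and (c) is Lemma B.1.

If (b) holds, the loop of Lemma 3.2 is not in $N_f$, by Lemma 3.1. If (b) fails and $\mathcal O$ is convex, then $N=Z=N_f$ by Lemma 3.1 and Proposition 3.3. It remains to apply Proposition 2.6, noting that the multipliers $e^{-tp(D)}$ are injective. ∎

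In particular, among bounded convex open sets, the occurrence of a gap does not depend on the choice of $\mathcal O$. We do not claim that (a) implies (b) for nonconvex $\mathcal O$.

### 4.2 The rate of convergence

The convergence of $V(t,x)$ is fast whether or not its limit is $V_\infty(x)$.

**Theorem 4.2.** *Let Assumption 2.2 hold with $\mathcal O$ convex. There are $C,c>0$ such that*
$$0\le V(t,x)-W(x)\le Ce^{-c(t-T)}\,V(T,x)\qquad\text{for all }0<T\le t<+\infty,\ x\in\mathcal R_T .$$

*Proof.* Let $u\in\mathcal U_T$ be the optimal control for $V(T,x)$. Let $v$ be its projection onto $N_f$, and put $y=Jv$ and
$$e(s)=\int_s^\infty\bigl(\|v(r)\|^2+\|y(r)\|^2\bigr)dr .$$
Then $e(T)\le2(1+C_0^2)V(T,x)$. By Proposition 2.6(i) and (3.3), for $t\ge T+1$,
$$2\bigl(V(t,x)-W(x)\bigr)=\operatorname{dist}(v,N_t)^2\le2e(t-1).\tag{4.1}$$

Fix $s\ge T$, and set $\chi=1-\eta_{s+1}$ and $\beta=e(s)-e(s+1)$. By Proposition 3.3, $w=\chi v+\chi'y$ lies in $N_f$ and $Jw=\chi y$. Since $w$ vanishes on $(0,T)$, we have $\langle v,w\rangle=\langle u,w\rangle=0$. Therefore
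$$\int_0^\infty\chi\|v\|^2dr\le\int_s^{s+1}\|v\|\,\|y\|\,dr\le\frac\beta2 .$$
It follows that $\|w\|^2\le3\beta$, and hence $\|\chi y\|^2\le3C_0^2\beta$. With $C_1=\frac12+3C_0^2$ we get $e(s+1)\le C_1\beta$, that is,
$$e(s+1)\le\frac{C_1}{1+C_1}\,e(s).$$
Together with (4.1), this proves the estimate for $t\ge T+1$. For $T\le t<T+1$ it follows from $V(t,x)\le V(T,x)$. ∎

### 4.3 The selfadjoint case

We now fix $A$ as in Assumption 2.3, together with a Borel function
$$\varphi:(0,+\infty)\to[0,+\infty),\qquad \lim_{\lambda\to+\infty}\varphi(\lambda)/\lambda=+\infty.\tag{4.2}$$
The next lemma lets us prescribe the loops by choosing $B$.

**Lemma 4.3.** *Let $U_1,Y$ be real separable Hilbert spaces. Let $G$ be a bounded holomorphic function on $\mathbb C_+$ with values in the bounded operators between their complexifications, such that $G(\lambda)U_1\subset Y$ for $\lambda>0$. Set*
$$M=\{u_1\in L^2(0,+\infty;U_1):\ G\tilde u_1\equiv0\}.$$
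*There is a Hilbert–Schmidt operator $B_1:U_1\to X$ with the following property. For*
$$U=U_1\oplus X,\qquad B(v_1,v_2)=B_1v_1+e^{-\varphi(-A)}v_2,$$
*we have $N=M\oplus M'$ for some closed subspace $M'$ of $L^2(0,+\infty;X)$.*

*Proof.* Let $(y_k)$ be a dense sequence in the unit ball of $Y$. Split $\mathbb N$ into finite blocks on each of which $\sum1/\lambda_n\ge1$, and assign infinitely many blocks to each $k$. This gives a partition $\mathbb N=\bigcup_kI_k$ with $\sum_{n\in I_k}1/\lambda_n=+\infty$ for every $k$. Define
$$B_1v=\sum_k\sum_{n\in I_k}\lambda_n^{-1}\langle G(\lambda_n)v,y_k\rangle\,e_n .$$
This operator is Hilbert–Schmidt because $\sum\lambda_n^{-2}<\infty$.

For $u=(u_1,u_2)$ put $F_k(\lambda)=\langle G(\lambda)\tilde u_1(\lambda),y_k\rangle$. This function is holomorphic on $\mathbb C_+$ and bounded on $\operatorname{Re}\lambda\ge1$. For $n\in I_k$,
$$\langle\mathcal Lu,e_n\rangle=\lambda_n^{-1}F_k(\lambda_n)+e^{-\varphi(\lambda_n)}\langle\tilde u_2(\lambda_n),e_n\rangle .$$
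Since $\mathcal L(u_1,0)$ lies in the closed span of the $e_n$, every $u_1\in M$ satisfies $(u_1,0)\in N$.

Conversely, let $(u_1,u_2)\in N$. By (4.2), $\lambda_n^{-1}\log|F_k(\lambda_n)|\to-\infty$ along $I_k$. Lemma C.1, applied to $F_k(\cdot+1)$, gives $F_k\equiv0$ for all $k$. So $u_1\in M$, and therefore $(0,u_2)\in N$ as well. Take $M'=\{u_2:(0,u_2)\in N\}$. ∎

**Theorem 4.4.** *Let Assumption 2.3 and (4.2) hold, and let $T>0$. Let $f:[T,+\infty]\to(0,+\infty)$ be nonincreasing and right-continuous; we allow $f(+\infty)<\lim_{t\to+\infty}f(t)$. Then there are $U$, a bounded $B:U\to X$ and $x\in X$ such that $BB^*-e^{-2\varphi(-A)}$ is nonnegative and of trace class, and*
$$V(t,x)=f(t)\quad\text{for all }t\in[T,+\infty),\qquad V_\infty(x)=f(+\infty).$$

*Proof.* We first build loops that produce a single jump at a prescribed time $\tau$, and then integrate over $\tau$.

*Step 1: parameters.* There is a finite Borel measure $\nu$ on $[T,+\infty]$ with
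$$\nu(\{T\})=1,\qquad \nu((t,+\infty])=f(t)-f(+\infty)\quad(t\ge T).$$
Define $\varepsilon>0$ by $\varepsilon^2\nu([T,+\infty])=f(+\infty)$. Let $\phi=(\phi_1,\phi_2)$ be the positive multiple of $r\mapsto(1,r)\,1_{[0,T]}(r)$ with $\|\phi\|^2=2(1+\varepsilon^2)$. At each point $2\pi ik/T$ with $k\in\mathbb Z\setminus\{0\}$, the function $\tilde\phi_1$ vanishes and $\tilde\phi_2$ does not.

*Step 2: one jump.* Put
$$\theta_\tau(\lambda)=e^{-(\tau-T)\lambda}\quad(T\le\tau<+\infty),\qquad \theta_\infty(\lambda)=e^{-1/\lambda}.$$
These functions are bounded by $1$ on $\mathbb C_+$ and have modulus $1$ almost everywhere on the imaginary axis. For $v,w\in\mathbb C^2$ define
$$G_\tau(\lambda)(v,w)=\bigl(v_1\tilde\phi_2(\lambda)-v_2\tilde\phi_1(\lambda),\ \ w+\varepsilon\theta_\tau(\lambda)v\bigr)\in\mathbb C^3 .$$
For $t\in[T,+\infty]$, let $M^\tau_t$ be the space of pairs $(v,w)\in L^2(0,+\infty;\mathbb R^4)$ that vanish on $(t,+\infty)$ and satisfy $G_\tau(\tilde v,\tilde w)\equiv0$. We claim that
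$$\tfrac12\operatorname{dist}\bigl((\phi,0),M^\tau_t\bigr)^2=\begin{cases}1+\varepsilon^2,&t<\tau,\\ \varepsilon^2,&t\ge\tau.\end{cases}\tag{4.3}$$

For $t<\tau$ it suffices to show that every $(v,w)\in M^\tau_t$ is zero. Here $\tilde v$ and $\tilde w$ are entire. If $\tau=+\infty$, then $\tilde w=-\varepsilon e^{-1/\lambda}\tilde v$ forces $v=w=0$, since $e^{-1/\lambda}$ has an essential singularity at the origin.

If $t<\tau<+\infty$, then $w=-\varepsilon S_{\tau-T}v$. So $v$ vanishes after the time $T-(\tau-t)$, which is less than $T$. The identity $\tilde v_1\tilde\phi_2=\tilde v_2\tilde\phi_1$ holds on $\mathbb C$ and gives $\tilde v_1(2\pi ik/T)=0$ for $k\ne0$. Hence $v_1$ is constant on $(0,T)$. As it vanishes near $T$, it is zero. Then $v_2=0$ and $w=0$.

Now let $t\ge\tau$. Every $(v,w)\in M^\tau_t$ has $\|w\|=\varepsilon\|v\|$, so
$$\|(\phi,0)-(v,w)\|^2=\|\phi-v\|^2+\varepsilon^2\|v\|^2\ge\frac{\varepsilon^2}{1+\varepsilon^2}\|\phi\|^2=2\varepsilon^2 .$$
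Equality holds for $v=\phi/(1+\varepsilon^2)$ and $\tilde w=-\varepsilon\theta_\tau\tilde v$. This pair lies in $M^\tau_\tau\subset M^\tau_t$, which proves (4.3).

*Step 3: integration.* Apply Lemma 4.3 with $U_1=L^2(\nu;\mathbb R^4)$ and $Y=L^2(\nu;\mathbb R^3)$, where $G(\lambda)$ is multiplication by $\tau\mapsto G_\tau(\lambda)$.

Regard a control $u_1$ as a family $(u_\tau)$ of $\mathbb R^4$-valued controls. Testing at rational $\lambda>0$ shows that $u_1\in M$ if and only if $u_\tau\in M^\tau_\infty$ for $\nu$-almost every $\tau$. Let $u^0$ be the constant family $(\phi,0)$, and let $x=\mathcal L(u^0,0)\in\mathcal R_T$.

The minimizers in (4.3) depend measurably on $\tau$. So Proposition 2.6(i) and Lemma 4.3 give, for all $t\in[T,+\infty]$,
$$V(t,x)=\frac12\int\operatorname{dist}\bigl((\phi,0),M^\tau_t\bigr)^2d\nu(\tau)=\nu((t,+\infty])+\varepsilon^2\nu([T,+\infty])=f(t).\qquad∎$$

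**Remark 4.5.** (i) By Proposition 2.6(i), monotonicity and right-continuity of $f$ are necessary. The theorem allows a dense set of jumps, a Cantor staircase, arbitrarily slow convergence, and any finite ratio $W(x)/V_\infty(x)\ge1$.

(ii) Condition (4.2) cannot be replaced by linear growth. Let $Q_t=\int_0^te^{rA}BB^*e^{rA}dr$. If $BB^*\ge e^{2T_1A}$, then $Q_t\ge(t-T_1)e^{2tA}$ for $t>T_1$. This is null controllability, so [1, Proposition 4.8] applies.

(iii) The divergence in (2.1) cannot be dropped. Let $A$ be the Dirichlet Laplacian on $(0,\pi)$. By [15] there is $C>1$ with $\int_0^\infty|g|^2\le C\int_0^1|g|^2$ for all finite combinations $g$ of the functions $e^{-n^2r}$. Applying this to the coordinates of $B^*e^{rA}\phi$ gives $Q_\infty\le CQ_1$. With $\rho=1-1/C$, iteration yields
$$Q_\infty-Q_n=e^{nA}Q_\infty e^{nA}\le\rho^nQ_\infty .$$
Since $2V(t,x)=\|Q_t^{-1/2}x\|^2$, we get $V(n,x)\le(1-\rho^n)^{-1}V_\infty(x)$. So for the heat equation on $(0,\pi)^d$, some bounded $B$ produces a gap if and only if $d\ge2$.

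## 5 Examples

### 5.1 The Landau–Ginzburg equation with a fourth order term

For $\gamma\ge0$ consider
$$y_t+\Lambda y=1_{\mathcal O}u\quad\text{on }\mathbb R^d,\qquad \Lambda=1-\Delta+\gamma\Delta^2.\tag{5.1}$$

**Theorem 5.1.** *Let $\mathcal O$ be nonempty, bounded, open and convex.*

*(i) If $\gamma=0$ or $\gamma>1/4$, then $W(x)=V_\infty(x)$ whenever $W(x)$ is finite.*

*(ii) If $0<\gamma\le1/4$, then every nonzero $x\in H^4_0(\mathcal O)$ is reachable in every time $t>0$, and $V_\infty(x)<W(x)$.*

*Proof.* (i) Here $p(\zeta)=h(\zeta\cdot\zeta)$ with $h(w)=1+w+\gamma w^2$. If $\gamma=0$, then $h$ has no critical value. If $\gamma>1/4$, its only critical value is $1-1/(4\gamma)>0$. By Lemma B.1(i), the set $\{\operatorname{Re}h>0\}$, which contains $0$, is connected.

Let $\zeta\in\Pi$ and $w_0=\zeta\cdot\zeta$. If $w_0=0$, the segment from $\zeta$ to $0$ lies in $\Pi$. Otherwise, join $w_0$ to $0$ by a path $w(s)$ in $\{\operatorname{Re}h>0\}$ that reaches $0$ only at its end. With a continuous branch of the root, $\zeta\sqrt{w(s)/w_0}$ joins $\zeta$ to $0$ in $\Pi$. So $\Pi$ is connected, and Theorem 4.1 applies.

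(ii) *Step 1: a candidate control.* Since $\mathcal O$ is convex, dilation and mollification show that $H^4_0(\mathcal O)$ consists of the functions in $H^4(\mathbb R^d)$ supported in $\overline{\mathcal O}$. On this space $\|\Lambda\,\cdot\,\|$ is an equivalent norm. By Rellich's theorem we can write $x=\sum_\mu x_\mu$, where $\mu$ runs over a sequence in $[1,+\infty)$ increasing to infinity, $x_\mu\in H^4_0(\mathcal O)$, and
$$\langle\Lambda\psi,\Lambda x_\mu\rangle=\mu^2\langle\psi,x_\mu\rangle\qquad\text{for all }\psi\in H^4_0(\mathcal O).\tag{5.2}$$
Both $(x_\mu)$ and $(\Lambda x_\mu)$ are orthogonal families, and $\sum\mu^2\|x_\mu\|^2=\|\Lambda x\|^2$. Set
$$y(r)=\sum_\mu e^{-\mu r}x_\mu,\qquad \bar u=\Lambda y-y'=\sum_\mu\bar u_\mu,\qquad \bar u_\mu(r)=e^{-\mu r}(\mu+\Lambda)x_\mu .$$
The series for $\bar u$ converges in $\mathcal U$.

Let $\eta$ be a compactly supported Lipschitz function with $\eta(0)=1$. The control $\Lambda(\eta y)-(\eta y)'$ steers $0$ to
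$$-\int_0^\infty\bigl(e^{-r\Lambda}\eta(r)y(r)\bigr)'dr=x.$$
So $x$ is reachable in every time. For $\eta=\eta_t$ these controls tend to $\bar u$ as $t\to+\infty$. Hence each of them differs from $\bar u$ by an element of $N_f$, and
$$2W(x)=\operatorname{dist}(\bar u,N_f)^2,\qquad 2V_\infty(x)=\operatorname{dist}(\bar u,N)^2 .$$
It is now enough to show that $\bar u$ is orthogonal to $N_f$ but not to $N$.

*Step 2: $\bar u\perp N_f$.* Let $v\in N_f$, and let $\psi$ be the Laplace transform of $Jv$ at $\mu$. By (3.2), $(\mu-\Lambda)\psi=\tilde v(\mu)$ on $\mathbb R^d$. So $\psi\in H^4(\mathbb R^d)$, and therefore $\psi\in H_0^4(\mathcal O)$. By the symmetry of $\Lambda$ and (5.2),
$$\langle v,\bar u_\mu\rangle=\langle(\mu-\Lambda)\psi,(\mu+\Lambda)x_\mu\rangle=\mu^2\langle\psi,x_\mu\rangle-\langle\Lambda\psi,\Lambda x_\mu\rangle=0 .$$

*Step 3: $\bar u\not\perp N$.* Suppose that $\bar u\perp N$, and let $\mu$ be the least index with $x_\mu\ne0$. The space $N^\perp$ is closed and invariant under left shifts, and $e^{\mu s}\bar u(\cdot+s)\to\bar u_\mu$ in $\mathcal U$ as $s\to+\infty$. So $\bar u_\mu\perp N$.

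Because $\gamma\le1/4$, the function
$$g(\lambda)=\frac{\sqrt{1-4\gamma+4\gamma\lambda}-1}{2\gamma}$$
is holomorphic on $\mathbb C_+$. It is real for $\lambda>0$, grows like $|\lambda|^{1/2}$, and satisfies $g(p(\xi))=|\xi|^2$ on $\mathbb R^d$. Hence there is $v\in\mathcal U$ with
$$\tilde v(\lambda)=(1+\lambda)^{-2}\,(-\Delta-g(\lambda))(-\Delta-g(\mu))\,x_\mu ,$$
and $v\in N$ by (3.1). But Plancherel's theorem gives
$$\langle v,\bar u_\mu\rangle=\frac{1}{(2\pi)^{d}(1+\mu)^2}\int_{\mathbb R^d}\bigl(|\xi|^2-g(\mu)\bigr)^2\bigl(\mu+p(\xi)\bigr)\,|\mathcal Fx_\mu(\xi)|^2d\xi>0,$$
a contradiction. ∎

**Remark 5.2.** For $\gamma>0$ and $d\le3$, the trace of $Q_\infty$ equals $|\mathcal O|(2\pi)^{-d}\int d\xi/(2p(\xi))$, which is finite. Replace $u$ in (5.1) by $\sqrt\epsilon$ times space-time white noise. The invariant law is then Gaussian with covariance $\epsilon Q_\infty$, and its large deviation rate function is $V_\infty$ [9, Chapter 12]. For $0<\gamma\le1/4$, the infimum over paths of finite duration therefore exceeds the true rate at every nonzero $x\in C_c^\infty(\mathcal O)$.

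### 5.2 Equations of order two and three

Let Assumption 2.2 hold with $\mathcal O$ convex. *If $\deg p\le2$, there is no gap.* Indeed, condition (c) of Theorem 4.1 would give $p=c+\ell^2$, with $\ell$ affine and nonconstant and $\operatorname{Re}c\le0$. The set $\ell(\mathbb R^d)$ contains a line, and every line meets $\{w:\operatorname{Re}w^2=0\}$. This contradicts $\operatorname{Re}p>0$ on $\mathbb R^d$.

Order three is enough for a gap. Consider the damped linear Korteweg–de Vries equation
$$y_t+y_{zzz}+\kappa y_z+y=1_{\mathcal O}u,\qquad z\in\mathbb R,\quad\kappa\in\mathbb R.$$
The critical values of its symbol are $1\pm\frac23\kappa\sqrt{-\kappa/3}$. By Lemma B.1(i) and Theorem 4.1, *there is a gap if and only if $4\kappa^3+27\le0$.*

## Appendix

### A. Division by a polynomial

The following is due to Malgrange. We include the proof of the estimate because we need its uniformity in the lower order terms.

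**Lemma A.1.** *Let $K\subset\{|z|\le R\}$ be compact and convex. Let $P$ be a polynomial of degree $m\ge1$ with principal part $P_m$, and let $\theta\in\mathbb R^d$ be a unit vector with $P_m(\theta)\ne0$. If $f\in L^2$ is supported in $K$ and $\mathcal Ff/P$ is entire, then $\mathcal Ff/P=\mathcal Fg$, where $g\in L^2$ is supported in $K$ and*
$$\|g\|\le e^R\,|P_m(\theta)|^{-1}\|f\|.$$

*Proof.* By [11, Theorem 7.3.2], when $\mathcal Ff/P$ is entire the equation $P(D)g=f$ has a compactly supported distributional solution, and the supports of $f$ and $g$ have the same convex hull.

Fix $\xi\in\mathbb R^d$, and put $q(w)=P(\xi+w\theta)$ and $q^*(w)=w^m\overline{q(1/\bar w)}$. Then $|q^*|=|q|$ on the unit circle, and $|q^*(0)|=|P_m(\theta)|$. The mean value property for $q^*(w)\,\mathcal Fg(\xi+w\theta)$ gives
$$|P_m(\theta)|\,|\mathcal Fg(\xi)|\le\frac1{2\pi}\int_0^{2\pi}|\mathcal Ff(\xi+e^{is}\theta)|\,ds .$$
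Take $L^2$ norms in $\xi$, and use Minkowski's inequality and Plancherel's theorem. ∎

### B. Preimages of a half-plane

**Lemma B.1.** *(i) Let $h$ be a nonconstant polynomial in one variable. Then $h^{-1}(\mathbb C_+)$ is connected if and only if all critical values of $h$ lie in $\mathbb C_+$.*

*(ii) Let $p$ be a nonconstant polynomial on $\mathbb C^d$. Then $p^{-1}(\mathbb C_+)$ is disconnected if and only if $p=h\circ q$ for polynomials $q:\mathbb C^d\to\mathbb C$ and $h:\mathbb C\to\mathbb C$, where $h$ has a critical value outside $\mathbb C_+$.*

*Proof.* (i) By the minimum principle for $\operatorname{Re}h$, each component of $h^{-1}(\mathbb C_+)$ is simply connected. The map $h$ sends it properly onto $\mathbb C_+$, with some degree $k$. By the Riemann–Hurwitz formula the component contains $k-1$ critical points, counted with multiplicity.

The degrees add up to $n=\deg h$. So if there are $j$ components, exactly $n-j$ of the $n-1$ critical points lie in $h^{-1}(\mathbb C_+)$. This proves (i).

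(ii) If $p=h\circ q$, then $q$ maps $p^{-1}(\mathbb C_+)$ onto $\Omega=h^{-1}(\mathbb C_+)$. With (i), this proves the "if" part.

For the converse, write $p=h\circ q$ with $\deg q$ as small as possible. Then $q$ is not of the form $h_1\circ q_1$ with $\deg h_1\ge2$. By the Bertini–Krull theorem [14, Section 3.3], for such $q$ the polynomial $q-w$ is irreducible for all but finitely many $w\in\mathbb C$. (When $d=1$, $q$ is linear.) Hence all but finitely many fibres of $q$ are connected.

Suppose that $\Omega$ is connected and that $q^{-1}(\Omega)$ is the union of two disjoint nonempty open sets. Their images under the open map $q$ cover $\Omega$, so they overlap in a nonempty open set. Every fibre over that set is disconnected, which is impossible. So if $p^{-1}(\mathbb C_+)=q^{-1}(\Omega)$ is disconnected, then $\Omega$ is disconnected, and (i) applies. ∎

### C. A uniqueness lemma

This fact is classical (compare [12]). We derive it from the Ahlfors–Heins theorem ([3], [5, Section 7.2]). That theorem says that if $F\not\equiv0$ is bounded and holomorphic on $\mathbb C_+$, then $\lambda^{-1}\log|F(\lambda)|$ has a finite limit as $\lambda\to+\infty$ outside a set $E\subset(1,+\infty)$ with $\int_Ed\lambda/\lambda<\infty$.

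**Lemma C.1.** *Let $F$ be bounded and holomorphic on $\mathbb C_+$, and let $\lambda_n>0$ satisfy (2.1). If $\lambda_n^{-1}\log|F(\lambda_n)|\to-\infty$, then $F\equiv0$.*

*Proof.* Suppose that $F\not\equiv0$, and normalize so that $|F|<1$. The discs $\{|\lambda-\lambda_n|<\delta/2\}$ are disjoint, and they lie in $\mathbb C_+$ for large $n$. By the Blaschke condition, the sum of $1/\lambda_n$ over the discs containing a zero of $F$ is finite.

On each remaining disc, $-\log|F|$ is positive and harmonic. Harnack's inequality gives
$$\log|F(\lambda)|\le\tfrac13\log|F(\lambda_n)|\qquad\text{for }|\lambda-\lambda_n|\le\delta/4 .$$
So $\lambda^{-1}\log|F(\lambda)|\to-\infty$ along a set of real $\lambda$ that has infinite measure for $d\lambda/\lambda$. This contradicts the Ahlfors–Heins theorem. ∎
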